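# Fine-Grained Complexity of the Interval Ordering Problem: Cliques versus Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the interval ordering problem, $n$ intervals are processed one after another, and each pays $f$ of the length that it newly covers. Pawlowski and Froese minimize the total cost in $O(n^5)$ time when $f-f(0)$ is subadditive or superadditive, and they ask for lower bounds. We show that in both cases the optimal exponent for combinatorial algorithms is 3, assuming the combinatorial $k$-Clique hypothesis. In the superadditive case, the lower bound holds for *every* fixed locally Lipschitz function that is not convex. Convex functions escape it: for them the problem reduces to one minimum cut in a network with $O(n^2)$ arcs, which takes $n^{2+o(1)}$ time for polynomially bounded integer costs. Without any hypothesis, we prove that $(\min,+)$ dynamic programs that handle all superadditive functions need $\Omega(n^{3-\varepsilon})$ operations for every $\varepsilon>0$.

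## 1 Introduction

We consider the following problem of Dürr et al. [6]. Given an ordering of a set of intervals, the *exposed part* $E_I$ of an interval $I$ consists of the points of $I$ that lie in no earlier interval. A fixed function $f\colon[0,\infty)\to\mathbb R$ charges $I$ for the total length $|E_I|$.

> **Problem 1. $f$-Interval Ordering.**
> **Input:** A set $\mathcal I$ of $n$ non-empty intervals $[a,b)\subset\mathbb R$.
> **Task:** Compute $\operatorname{opt}(\mathcal I)$, the minimum of $\sum_{I\in\mathcal I}f(|E_I|)$ over all orderings.

The case $f(x)=2^x$ arises when choosing the order in which to check distance constraints on a protein backbone. Dürr et al. proved NP-hardness for a particular $f$ and solved special interval families. For example, they obtained $O(n^2)$ time for continuous convex $f$ on agreeable intervals, whose start and end points appear in the same order.

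Pawlowski and Froese [13] obtained $O(n^5)$ time on arbitrary intervals whenever $f-f(0)$ is subadditive or superadditive. They also noted an $O(n^3)$ bound for pairwise intersecting intervals, and they asked for conditional lower bounds for the polynomial cases. Souza, da Rocha and Lavor [16] have since reached $O(n^4)$ in the superadditive case. We know of no earlier superlinear lower bound for any of these cases.

**Our Results.** We determine how far these running times can be reduced by combinatorial algorithms (see Table 1). A short refinement of the known dynamic program takes $O(n^3)$ time (Section 3). Our main contribution consists of three lower bounds (Section 5).

1. Fix any locally Lipschitz, non-convex $f$ such that $f-f(0)$ is superadditive. An $O(n^\beta)$-time algorithm for this one function, with $\beta>1$, solves Min-Weight $3k$-Clique on $\nu$ vertices with polynomially bounded weights in $O(\nu^{\beta(k+1)})$ time.
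2. Unconditionally, $(\min,+)$ circuits that are correct for all superadditive functions need $\Omega(n^{3-\varepsilon})$ gates. This model includes the dynamic programs of [13, 16].
3. For one fixed subadditive function, an algorithm with exponent $\beta$ and polynomial dependence on the bit length detects $3k$-cliques in $\nu^{\beta k+O(1)}$ time. This holds even for pairwise intersecting intervals.

The first bound stops exactly at convexity. For every convex $f$, we reduce the problem to one minimum cut with $O(n^2)$ arcs (Section 4). On inputs with polynomially bounded precision, $f(x)=x^4$ therefore takes almost quadratic time. In contrast, $f(x)=x(x-1)^3$ needs almost cubic combinatorial time under the combinatorial $k$-Clique hypothesis.

*Table 1. Overview, normalized to $f(0)=0$. "Clique-hard" excludes combinatorial $O(n^{3-\varepsilon})$ time under the combinatorial $k$-Clique hypothesis.*

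| Cost function | Intervals | Complexity |
|---|---|---|
| subadditive or superadditive | arbitrary | $O(n^5)$ [13] |
| superadditive | arbitrary | $O(n^4)$ [16] |
| subadditive or superadditive | arbitrary | $O(n^3)$ (Proposition 2) |
| convex | arbitrary | one cut with $O(n^2)$ arcs (Theorem 5) |
| each superadditive, locally Lipschitz, non-convex $f$ | rational | clique-hard (Theorem 11) |
| all superadditive $f$ at once | integral | $\Omega(n^{3-\varepsilon})$ $(\min,+)$ gates (Theorem 13) |
| binary digit sum (subadditive) | pairwise intersecting | clique-hard (Theorem 15) |

Our reductions start by splitting a clique into three parts, following Nešetřil and Poljak [12]. This idea has given lower bounds for parsing and RNA folding [1] and for tree edit distance [4]. The closest predecessor of our cut formulation concerns the convex function with $f(0)=0$ and $f(x)=-1$ for $x>0$. For this function, Győri [8] proved a min-max theorem, and a quadratic algorithm is known (see Knuth [10]).

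## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Subtracting $f(0)$ from $f$ changes the cost of every ordering by the same amount, so **we assume $f(0)=0$**. The function $f$ is *superadditive* if $f(x+y)\ge f(x)+f(y)$ for all $x,y\ge0$, and *subadditive* if the reverse inequality holds. Every convex $f$ is superadditive.

An ordering is *bottom-up* if every interval comes after all of its proper subintervals in $\mathcal I$.

**Lemma 1** ([13, Sections 4.1 and 4.2]). *If $f$ is superadditive, then some optimal ordering is bottom-up. If $f$ is subadditive, then in some optimal ordering every non-empty exposed part is an interval.*

As in [13], an arithmetic operation or an evaluation of $f$ counts as one step. In a *grid instance*, all endpoints have the form $j/q$ for integers $|j|,q\le n^{O(1)}$, with a common $q$.

Min-Weight $k$-Clique asks for the least total edge weight of a $k$-clique in a complete graph on $\nu$ vertices with non-negative edge weights. Clique detection is the special case with weight 0 on edges and weight 1 on non-edges. The *combinatorial $k$-Clique hypothesis* states that no combinatorial algorithm detects $k$-cliques in $O(\nu^{k-\varepsilon})$ time, for any $k\ge3$ and $\varepsilon>0$ (see [1]).

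As usual, "combinatorial" informally excludes fast matrix multiplication. With it, $3k$-cliques can be detected in $\nu^{\omega k+o(1)}$ time, where $\omega$ is the matrix multiplication exponent [12]. Even the weighted problem is now known to admit a polynomial saving [2]. We therefore state our reductions with explicit exponents, so that they apply to all algorithms.

## 3 Subadditive and Superadditive Cost Functions

We first record the upper bound that our lower bounds will match. It evaluates the recursion of [13] with stored partial minima.

**Proposition 2.** *If $f$ is subadditive or superadditive, then $f$-Interval Ordering can be solved in $O(n^3)$ time.*

*Proof.* Components of $\bigcup\mathcal I$ can be treated separately. For endpoints $a<b$, let $D(a,b)$ be the optimum for the intervals contained in $[a,b)$ if they cover $[a,b)$, and $\infty$ otherwise. Let $D(a,a)=0$.

For endpoints $s<t$, let $Z(s,t)$ be empty in the subadditive case. In the superadditive case, let it be the union of all $[a',b')\in\mathcal I$ with $s<a'$ and $b'<t$. Let $g(s,t)$ be $f(t-s-|Z(s,t)|)$ plus the sum of $D$ over the components of $Z(s,t)$. We claim that
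$$D(a,b)=\min\{D(a,s)+g(s,t)+D(t,b)\},$$
where $s<t$ range over the endpoints such that $[s,t)\subseteq I\subseteq[a,b)$ for some $I\in\mathcal I$.

Each finite term is attained by covering $[a,s)$, $[t,b)$ and $Z(s,t)$ optimally, placing $I$, and appending the other intervals at no cost. Conversely, take an optimal ordering from Lemma 1. Let $[s,t)$ be the smallest interval containing its last non-empty exposed part. This part equals $[s,t)\setminus Z(s,t)$. The earlier intervals cover exactly the rest of $[a,b)$, and on each component they cost at least its $D$-value. This proves the claim.

For fixed $a,t,b$, the admissible $s$ satisfy $s_0\le s<t$, where $s_0$ is the leftmost start of an interval in $[a,b)$ that ends at or after $t$. For each pair $(a,b)$, one sweep finds $s_0$ for all $t$. For each pair $(a,t)$, store all suffix minima of $D(a,s)+g(s,t)$ over $s<t$. Processing pairs of endpoints by increasing distance, we spend $O(n)$ time per pair on $s_0$, $g$, the suffix minima and $D$. ∎

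## 4 Convex Cost Functions

In this section $f$ is convex. The endpoints cut $\bigcup\mathcal I$ into fewer than $2n$ pieces, which we call *atoms* and number from left to right. We identify each interval with its set of atoms. Atom $x$ has length $\ell_x$.

For atoms $x<y$, let $\mu_{xy}$ be the total length of the atoms strictly between them that belong to no interval lying strictly between them. Define
$$\Delta_{xy}=f(\mu_{xy}+\ell_x+\ell_y)-f(\mu_{xy}+\ell_x)-f(\mu_{xy}+\ell_y)+f(\mu_{xy}).$$
Convexity gives $\Delta_{xy}\ge0$. An ordering *separates* $(x,y)$ if the two atoms lie in different exposed parts.

**Lemma 3.** *The cost of a bottom-up ordering is $\sum_x f(\ell_x)$ plus the sum of $\Delta_{xy}$ over all pairs that it does not separate.*

*Proof.* Let an interval $I$ expose the atoms $z_1<\dots<z_r$, and let $i<j$. Earlier intervals avoid $z_i$ and $z_j$, so those that cover an atom between them lie strictly between them. Conversely, every interval strictly between them is a proper subinterval of $I$ and comes earlier. Hence $\mu_{z_iz_j}=\ell_{z_{i+1}}+\dots+\ell_{z_{j-1}}$.

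Put $F(i,j)=f(\ell_{z_i}+\dots+\ell_{z_j})$ and $F(i+1,i)=0$. Then
$$\Delta_{z_iz_j}=F(i,j)-F(i,j-1)-F(i+1,j)+F(i+1,j-1).$$
The sum over all $i<j$ telescopes to $F(1,r)-\sum_iF(i,i)$. Summing over all exposed parts gives the claim. ∎

We next describe which sets of pairs can be separated simultaneously. A *marking* consists of two disjoint sets $\mathsf L,\mathsf R$ of pairs $(x,y)$ with $x<y$ that satisfy the following conditions.

- **(L)** If $(x,y)\in\mathsf L$, then some interval $J$ contains $x$ but not $y$, and $(x',y)\in\mathsf L$ for all $x'\in J$ with $x'\le x$.
- **(R)** If $(x,y)\in\mathsf R$, then some interval $J$ contains $y$ but not $x$, and $(x,y')\in\mathsf R$ for all $y'\in J$ with $y'\ge y$.

The pairs in $\mathsf L\cup\mathsf R$ are *marked*. Informally, a mark says which of the two atoms is covered first. The definition imposes no transitivity, and the next lemma shows that none is needed.

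**Lemma 4.** *For every ordering, some marking marks exactly the separated pairs. For every marking, some bottom-up ordering separates all marked pairs.*

*Proof.* Given an ordering, put $(x,y)$ in $\mathsf L$ if $x$ is covered strictly before $y$, and in $\mathsf R$ if $y$ is covered strictly before $x$. The interval that exposes the earlier atom serves as $J$.

Given a marking, we place intervals one at a time. A marked pair is *live* if both of its atoms are still uncovered. An unplaced interval is *free* if it contains no live pair. We always place a shortest free interval. Unplaced subintervals of free intervals are free, so the resulting ordering is bottom-up. No exposed part contains a marked pair.

It remains to show that the process never gets stuck. Suppose that unplaced intervals remain and none is free. List the live pairs whose span $[x,y]$ is inclusion-minimal as $(x_1,y_1),\dots,(x_r,y_r)$, with both coordinates strictly increasing. Every unplaced interval contains one of these pairs.

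Suppose that $(x_i,y_i)\in\mathsf L$, and take $J$ from (L). It contains the uncovered atom $x_i$, so it is unplaced and contains some pair $(x_j,y_j)$. Since $J$ ends before $y_i$, we have $j<i$. Thus $i>1$ and $x_{i-1}\in J$, which gives $(x_{i-1},y_i)\in\mathsf L$. Symmetrically, $(x_i,y_i)\in\mathsf R$ implies $i<r$ and $(x_i,y_{i+1})\in\mathsf R$.

Hence the first pair is in $\mathsf R$ and the last is in $\mathsf L$. For some $i$, pair $i$ is then in $\mathsf R$ and pair $i+1$ is in $\mathsf L$. This puts $(x_i,y_{i+1})$ in both sets, a contradiction. ∎

**Theorem 5.** *For convex $f$, one can construct in $O(n^2)$ time a network with $O(n^2)$ arcs whose minimum cut has capacity $\operatorname{opt}(\mathcal I)-\sum_xf(\ell_x)$.*

*Proof.* By Lemmas 1, 3 and 4 and $\Delta_{xy}\ge0$, this quantity is the least total $\Delta$-weight of the pairs left unmarked by a marking. We encode implications by infinite arcs, as in Picard's closure construction [14].

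Create nodes $u_{xy}$ and $v_{xy}$ for every pair. A cut with source side $S$ represents
$$\mathsf L=\{(x,y):u_{xy}\in S\},\qquad \mathsf R=\{(x,y):v_{xy}\notin S\}.$$
An infinite arc $u_{xy}\to v_{xy}$ enforces disjointness. An arc $v_{xy}\to u_{xy}$ of capacity $\Delta_{xy}$ is cut exactly when the pair is unmarked.

If no interval contains $x$ but not $y$, add an infinite arc from $u_{xy}$ to the sink. Otherwise, let $\lambda(x,y)$ be the largest first atom of such an interval. Condition (L) is then expressed by infinite arcs $u_{xy}\to u_{x'y}$ for $\lambda(x,y)\le x'<x$.

Among these arcs into $u_{x'y}$, keep only the one with the smallest $x$. A discarded arc from $u_{x''y}$ is implied by the shorter arcs $u_{x''y}\to u_{xy}\to u_{x'y}$. By induction on $x''-x'$, reachability is unchanged. Condition (R) is handled symmetrically on the nodes $v_{xy}$, with reversed arcs and the source in place of the sink. There are $O(n^2)$ arcs, and the finite cuts correspond exactly to the markings.

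For fixed $y$, sweep $x$ to the right with a stack of the intervals that end before $y$, pushing them at their starts and popping expired ones. The top gives $\lambda(x,y)$. A second stack, holding the atoms $x'$ that have no arc yet, gives the retained arcs. For fixed $x$, a sweep over $y$ with a stack of uncovered atoms gives all $\mu_{xy}$. Each sweep takes $O(n)$ time. ∎

A minimum cut with $e$ arcs and integer capacities at most $U$ can be found in $e^{1+o(1)}\log^{O(1)}U$ time [3]. When comparing the optimum with a threshold $W$, we may cap all capacities at $W+1$ if $f$ is non-negative. This gives the following.

**Corollary 6.** *If $f$ is convex and its values at sums of atom lengths are integers of absolute value at most $U\ge2$, then $\operatorname{opt}(\mathcal I)$ can be computed in $n^{2+o(1)}\log^{O(1)}U$ time. For the cost $2^x$, integer endpoints and an integer $W\ge2$, one can decide $\operatorname{opt}(\mathcal I)\le W$ in $n^{2+o(1)}\log^{O(1)}W$ time.*

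## 5 Hardness Results

### 5.1 From Cliques to Independent Items

For non-negative vectors $x$ and $y$, write $\langle x,y\rangle=\sum_e\min(x_e,y_e)$. All our reductions pass through the following problem.

> **Problem 2. Min Triple.**
> **Input:** Three lists of $N$ vectors in $[0,\Lambda]^d$, where $\Lambda$ is an integer.
> **Task:** Minimize $\langle a,b\rangle+\langle b,c\rangle+\langle a,c\rangle$, taking one vector from each list.

**Lemma 7.** *Fix $k$. Min-Weight $3k$-Clique with weights in $[0,U]$, for an integer $U\ge1$, reduces in $O(\nu^{k+1})$ time to a Min Triple instance with the same optimum, where $N=\binom\nu k$, $d=3(\nu+1)$ and $\Lambda=9k^3U$. Every entry is an integer constant plus a sum of edge weights.*

*Proof.* Let $\varphi$ denote the edge weights, and set $\varphi(z,z)=9k^2U$. This exceeds the weight of every $3k$-clique. For each $k$-set $K\subseteq[\nu]$, define two vectors indexed by $\{0\}\cup[\nu]$. The vector $x_K$ equals $\Lambda$ on $\{0\}\cup K$ and 0 elsewhere. The entry $y_K(0)$ is the weight of the clique $K$, and $y_K(z)=\sum_{z'\in K}\varphi(z,z')$ for $z\in[\nu]$. Then
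$$\langle x_K,y_{K'}\rangle=y_{K'}(0)+\sum_{z\in K,\,z'\in K'}\varphi(z,z').$$
The three lists consist of the vectors $(x_K,0,y_K)$, $(y_K,x_K,0)$ and $(0,y_K,x_K)$, respectively. A triple $K,K',K''$ has value
$$\langle x_K,y_{K'}\rangle+\langle x_{K'},y_{K''}\rangle+\langle x_{K''},y_K\rangle.$$
This is the weight of the clique $K\cup K'\cup K''$ if the sets are pairwise disjoint, and at least $9k^2U$ otherwise. ∎

An *item* consists of a point $p$, a closed interval containing $p$ called its *range*, and a weight. Two items *conflict* if each range contains the other's point. A set without conflicts is *independent*. Lubiw [11] showed how to find a heaviest independent set in cubic time.

**Lemma 8.** *Given a Min Triple instance with optimum $\tau$, put $B=3d\Lambda+1$ and $M=5BN$. In $O(dN)$ time one can construct $m=12dN$ items with weights in $[1,6BN]$ whose heaviest independent set has weight $6dM-\tau$. The points and ranges depend only on $d$ and $N$.*

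*Proof.* Create $6d$ *blocks*, divided into three consecutive *tracks* of $2d$ blocks. Track $h$ represents list $h$. Block $j\in[6d]$, lying in track $h$, consists of the points $(j+h)N+u$ for $u\in[N]$. We call $u$ the *index* of the point.

Assign to the blocks, from left to right, $2d$ opening brackets, $d$ closing brackets, $d$ opening brackets and $2d$ closing brackets. Blocks with matching brackets are *partners*. Every two tracks are joined by exactly $d$ partner pairs, which we label $1,\dots,d$.

Each point $p$ carries two items. The *short* item has range $[p-N+1,p+N-1]$. The *long* item has the smallest range that contains this interval and the whole partner block. If $p$ has index $u$ in a block with label $e$, the weight of an item at $p$ is $M$ with these changes:

- if the item is short, subtract entry $e$ of vector $u$ in the list of its track;
- in the first block of a track, add $Bu$;
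- in the last block of a track, subtract $Bu$.

Items at distance less than $N$ always conflict. This distance occurs exactly within a block, and between consecutive blocks of a track when the index decreases.

Items at distance at least $N$ can conflict only if both are long, the left one is in an opening block, and the right one is in a closing block. If these blocks were not partners, their bracket pairs would cross. So the remaining conflicts are exactly those between long items of partner blocks.

An independent set has at most one item per block. If it misses a block, its weight is at most $(6d-1)M+3BN\le6dM-B$. Otherwise, its indices are non-decreasing along each track. If they increase somewhere, its weight is again at most $6dM-B$.

In the remaining case, the set uses one index per track and thus selects vectors $a,b,c$. The only constraint left is that each partner pair contains a short item. The best choice has weight
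$$6dM-\langle a,b\rangle-\langle b,c\rangle-\langle a,c\rangle>6dM-B.$$
Maximizing over $a,b,c$ proves the lemma. ∎

**Remark.** Correa et al. [5] state an $O(n^2)$-time dynamic program for a generalization of Lubiw's problem. With Lemmas 7 and 8, it would refute the combinatorial $k$-Clique hypothesis. However, its recurrence (Lemma 1 of the arXiv version) fails on the independent unit-weight items
$$i=(3,[1,4]),\quad p=(5,[2,6]),\quad q=(8,[7,11]),\quad k=(10,[9,12]),\quad j=(14,[13,15]).$$
In their notation, $p$ lies in $H_{i,k}$ but not in $H_{k,i}$, and the opposite holds for $q$. The recurrence gives $S_k(i,j)=2$, whereas $\{p,q,k\}$ has weight 3.

### 5.2 Superadditive Cost Functions That Are Not Convex

We now turn items into intervals. The following standard fact links independence to orderings.

**Lemma 9.** *An independent set can be listed so that no range contains the point of a later item.*

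*Proof.* The points $p_i$ of an independent set are distinct. Draw an arc $i\to j$ if $j\ne i$ and the range of $i$ contains $p_j$. It suffices to show that there is no cycle. By independence, a shortest cycle has length at least three. Let $i$ have the leftmost point on it, with neighbours $h\to i\to j$. If $p_h<p_j$, then $i\to h$ is an arc, giving a conflict. Otherwise $h\to j$ is an arc, giving a shorter cycle. ∎

**Lemma 10.** *Given $m$ items and numbers $c_i>2t_i>0$, one can construct in $O(m\log m)$ time a set $\mathcal I$ of $7m$ intervals such that, for every superadditive $f$,*
$$\operatorname{opt}(\mathcal I)=\sum_{i=1}^m\kappa_i-\max_{S\text{ independent}}\sum_{i\in S}\gamma_i,$$
*where $\kappa_i=f(c_i)+2f(c_i-t_i)+2f(t_i)$ and $\gamma_i=2f(c_i-t_i)-f(c_i)-f(c_i-2t_i)$.*

*Proof.* Number the items in the order of their points. The items whose points lie in the range of $i$ are then $l_i,\dots,r_i$ for some $l_i\le i\le r_i$.

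Starting at 0, lay out consecutive touching intervals $X_1,Y_1,Z_1,\dots,X_m,Y_m,Z_m$, called *cells*. The three cells of item $i$ have length $c_i$. Add four *probes* for each item. A probe is the union of its *body*, a run of cells, and its *tip*, the adjoining piece of length $t_i$ in a neighbouring cell called its *host*.

| Probe | Body | Tip |
|---|---|---|
| $P_i^-$ | all cells from $X_{l_i}$ to $X_i$ | left end of $Y_i$ |
| $P_i^+$ | all cells from $Z_i$ to $Z_{r_i}$ | right end of $Y_i$ |
| $Q_i^-$ | $Y_i$ | right end of $X_i$ |
| $Q_i^+$ | $Y_i$ | left end of $Z_i$ |

Consider an ordering in which every probe follows the cells of its body. By Lemma 1, some optimal ordering has this property. Call a probe *active* if it precedes its host. Since the tips are pairwise disjoint, an active probe exposes exactly its tip. An inactive probe exposes nothing, and a cell exposes everything except its active tips.

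If $P_i^-$ is active, then $X_i$ precedes $Y_i$. If $Q_i^-$ is active, then $Y_i$ precedes $X_i$. So at most one of them is active, and the same holds for $P_i^+$ and $Q_i^+$. This leaves two cases for the seven intervals of item $i$.

- If $P_i^-$ and $P_i^+$ are both active, the cost is $2f(c_i)+f(c_i-2t_i)+2f(t_i)=\kappa_i-\gamma_i$.
- Otherwise, $h\le2$ probes are active, and they have different hosts. The cost is $3f(c_i)-h\bigl(f(c_i)-f(c_i-t_i)-f(t_i)\bigr)$. By superadditivity this is at least $\kappa_i$, with equality if $h=2$.

In the first case, $Y_i$ comes after every other $Y_j$ with $l_i\le j\le r_i$. The items in this case therefore form an independent set, which proves "$\ge$".

Conversely, let $S$ be independent. For each $i\notin S$, place $Y_i,Q_i^-,Q_i^+,X_i,Z_i$. Then, for each $i\in S$ in the order of Lemma 9, place $X_i,Z_i,P_i^-,P_i^+,Y_i$. Append the remaining probes. Every probe follows its body, and the cost is $\sum_i\kappa_i-\sum_{i\in S}\gamma_i$. ∎

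For convex $f$, no $\gamma_i$ is positive. A single violation of convexity, however, supplies all the weights we need.

**Theorem 11.** *Let $f$ be superadditive, locally Lipschitz and not convex, and let $\beta>1$. Suppose that $f$-Interval Ordering can be solved in $O(n^\beta)$ time on grid instances. Then, for every fixed $k$, Min-Weight $3k$-Clique with polynomially bounded integer weights can be solved in $O(\nu^{\beta(k+1)})$ time in the same model. The reduction is combinatorial.*

*Proof.* Lemmas 7 and 8 give $m=\Theta(\nu^{k+1})$ items with integer weights $w_i\in[1,H]$, where $H=\nu^{O(1)}$. It suffices to find the weight $w^*$ of a heaviest independent set.

A continuous non-convex function violates midpoint convexity on an open set of pairs. Hence there are rational constants $c>2t^*>0$ such that
$$\gamma(t)=2f(c-t)-f(c)-f(c-2t)$$
is positive at $t^*$. Moreover, $\gamma(0)=0$ and $\gamma$ is Lipschitz on $[0,t^*]$. Put $\eta=\gamma(t^*)/H$.

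For each $i$, bisect $[0,t^*]$, keeping $\gamma<\eta w_i$ at the left end and $\gamma\ge\eta w_i$ at the right end. After $O(\log(mH))$ steps, the right end $t_i>0$ satisfies
$$\eta w_i\le\gamma(t_i)\le\eta\Bigl(w_i+\frac1{2m}\Bigr).$$
Apply Lemma 10 with these $t_i$ and with all $c_i=c$. This gives a grid instance with $7m$ intervals in $O(m\log m)$ time. The number $\bigl(\sum_i\kappa_i-\operatorname{opt}(\mathcal I)\bigr)/\eta$ lies in $[w^*,w^*+\frac12]$ and thus determines $w^*$. ∎

Taking $k$ large shows that a combinatorial algorithm with $\beta<3$ would refute the combinatorial $k$-Clique hypothesis. Any algorithm with $\beta<\omega$ would beat the bound of Nešetřil and Poljak, even with edge weights.

For piecewise polynomial functions with rational data, all numbers in Proposition 2 and Theorems 5 and 11 have $O(\log n)$ bits on grid instances, after clearing a common denominator. We obtain a dichotomy on the word RAM.

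**Corollary 12.** *Let $f$ be superadditive, continuous and piecewise polynomial, with finitely many pieces and with rational coefficients and breakpoints. Consider grid instances.*

1. *If $f$ is convex, then $f$-Interval Ordering is solvable in $n^{2+o(1)}$ time.*
2. *Otherwise, it is solvable in $O(n^3)$ time. Under the combinatorial $k$-Clique hypothesis, no combinatorial algorithm solves it in $O(n^{3-\varepsilon})$ time for any $\varepsilon>0$.*

The function $f(x)=x(x-1)^3$ falls into the second case. It is superadditive because $f(x)/x$ is increasing, and $f''$ is negative on $(\frac12,1)$.

### 5.3 An Unconditional Lower Bound for Dynamic Programming

A *$(\min,+)$ circuit for $\mathcal I$* has real constants and values $f(x)$ as inputs, and binary gates $\min$ and $+$. It must output $\operatorname{opt}(\mathcal I)$ for every superadditive $f$ with $f(0)=0$. Its structure may depend on $\mathcal I$ in any way. The dynamic programs of [13, 16] yield such circuits, and Proposition 2 yields one with $O(n^3)$ gates.

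**Theorem 13.** *For every $\varepsilon>0$ and infinitely many $n$, there is a set of $n$ intervals with integer endpoints for which every $(\min,+)$ circuit has $\Omega(n^{3-\varepsilon})$ gates.*

*Proof.* Fix $k$ and let the edge weights $\varphi$ range over $[0,1]$. Write $\tau(\varphi)$ for the least weight of a $3k$-clique. Lemmas 7 and 8 give $m=\Theta(\nu^{k+1})$ fixed items with weights $w_i\in[1,H]$, where $H=6BN$. Each $-w_i$ is a constant plus a sum of edge weights. Let $\mathcal I$ be the instance of Lemma 10 with $t_i=1$ and $c_i=3m+3i$.

*Encoding the weights in $f$.* On integers, define

- $f(x)=0$ for $x\le3m$,
- $f(c_i-2)=iH-w_i$ and $f(c_i-1)=f(c_i)=iH$ for $i\in[m]$,
- $f(x)=mHx$ for $x>6m$.

This function is non-decreasing and satisfies $f(x)\le mHx$. The inequality $f(x+y)\ge f(x)+f(y)$ follows from the first property if $\min(x,y)\le3m$, and from the second otherwise. The extension $f(x)=f(\lfloor x\rfloor)$ is superadditive as well.

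We have $\gamma_i=w_i$ and $\kappa_i=3iH$, so $\operatorname{opt}(\mathcal I)$ equals $\tau(\varphi)$ plus a constant. Each $f(x)$ is obtained from $\varphi$ and constants by additions. A circuit for $\mathcal I$ with $G$ min gates therefore gives a circuit with $G$ min gates that computes $\tau$ for all weights in $[0,1]$.

*Removing constants.* At every gate, take the one-sided derivative at $\varphi\equiv\frac12$ in direction $h$. Constants become 0, and sums remain sums. A min gate remains a min gate if its inputs tie, and otherwise becomes a wire from its smaller input. All cliques tie at this point, so the new circuit computes $\tau(h)$ for every real vector $h$.

Each gate $g$ now computes $\min_{v\in V_g}v\cdot h$ for a finite set $V_g$ of non-negative integer vectors. These sets are singletons at the inputs, unions at min gates, and Minkowski sums at sum gates. Since the circuit is correct for all real $h$, the output set $V$ has the same convex hull as the edge incidence vectors of the $3k$-cliques. The only integer points of a 0/1 polytope are its vertices, so $V$ is exactly this set of vectors.

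*Counting gates.* We finish with the classical argument for the clique polynomial [15, 9, 7]. The edges of two $3k$-cliques $K,K'$ contain no third one. Indeed, a third has a vertex outside $K$ and a vertex outside $K'$, and hence an edge in neither.

Let $W_g=\{b\ge0:V_g+b\subseteq V\}$. If $|V_g|\ge2$, then $|W_g|\le1$. Otherwise, distinct $a,a'\in V_g$ and distinct $b,b'\in W_g$ would give a third clique $a+b'$ within the edges of $a+b$ and $a'+b'$.

For a clique $v\in V$, walk down from the output while maintaining $v\in V_g+W_g$ and $|V_g|\ge2$. At a sum gate, move to an input with at least two vectors. At a min gate, choose an input $g'$ with $v\in V_{g'}+W_g$. Move to it if $|V_{g'}|\ge2$, and stop otherwise. The walk must stop at a min gate, and then $v$ is the only element of $V_{g'}+W_g$.

Different cliques thus stop at different input wires of min gates. Hence $2G\ge\binom\nu{3k}=\Omega(n^{3k/(k+1)})$. Choose $k\ge3/\varepsilon$. ∎

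### 5.4 Subadditive Costs and Pairwise Intersecting Intervals

Let $s(x)$ be the number of ones in the binary expansion of an integer $x\ge0$. Then $s(x+y)\le s(x)+s(y)$, with equality exactly when $x$ and $y$ share no one-bit. Linear interpolation extends $s$ to a subadditive function on $[0,\infty)$, since $s(x)+s(y)-s(x+y)$ is then affine on each triangle of a triangulation with integer vertices.

**Lemma 14.** *Given families $\mathcal A,\mathcal B,\mathcal C$ of at most $N$ subsets of $[d]$, one can construct in $O(d^2N)$ time a set $\mathcal I$ of $O(dN)$ pairwise intersecting intervals with $O(d)$-bit integer endpoints and the following property. If $T$ is the length of their union, then $\operatorname{opt}(\mathcal I)=s(T)$ for the cost function $s$ if and only if some $A\in\mathcal A$, $B\in\mathcal B$ and $C\in\mathcal C$ are pairwise disjoint.*

*Proof.* For a *code* $S\subseteq[2d]$ and a *level* $h\in[2d+2]$, define the *good* numbers
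$$x(S,h)=4\Bigl(2^{2d}(2^h-1)+\sum_{j\in S}2^{j-1}\Bigr),\qquad y(S,h)=2^{4d+2}\,x(S,h).$$
The two kinds use disjoint bit positions. Define the *barriers* $\bar x(h)=x(\emptyset,h)-1$ and $\bar y(h)=y(\emptyset,h)-1$, which are congruent to 3 modulo 4. A good number exceeds the level-$h$ barrier of its kind exactly when its own level is at least $h$.

For $S\subseteq[d]$, put $\hat S=S\cup\{d+j:j\in[d]\setminus S\}$ and $\check S=\{d+j:j\in S\}$. Then $|\hat S|=d$, and $\check B\subseteq\hat S$ holds exactly when $B\cap S=\emptyset$. The instance consists of the following intervals $[-x,y)$, all of which contain 0.

| Interval | $x$ | $y$ |
|---|---|---|
| start, for $B\in\mathcal B$ | $x(\check B,1)$ | $y(\check B,1)$ |
| left, round $i\in[d]$, for $A\in\mathcal A$ | $x(\hat A,\,2i+1-\mathbf 1_{i\in A})$ | $\bar y(i)$ |
| right, round $i\in[d]$, for $C\in\mathcal C$ | $\bar x(2i+\mathbf 1_{i\in C})$ | $y(\hat C,\,i+1)$ |
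| left, round $d+1$ | $x([2d],\,2d+2)$ | $\bar y(d+1)$ |
| right, round $d+1$ | $\bar x(2d+2)$ | $y([2d],\,d+2)$ |

After each step of an ordering, the covered area has the form $[-x,y)$. The ordering costs at least $s(T)$, with equality exactly when $x+y$ never loses a one-bit. Since $4$ divides $T$, equality forces $4$ to divide $x+y$ throughout, so neither $x$ nor $y$ is ever a barrier. Thus the cost is $s(T)$ if and only if

$(*)$ $x$ and $y$ are always good, and their codes only grow under inclusion.

Suppose that $A,B,C$ are pairwise disjoint. Place the start interval of $B$. In rounds $1,\dots,d$, place the left interval of $A$ and then the right interval of $C$. Continue with the left and right intervals of round $d+1$, and append the rest. Every barrier has already been passed when its interval is placed, because $\mathbf 1_{i\in A}+\mathbf 1_{i\in C}\le1$. The codes only grow, so $(*)$ holds.

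Conversely, assume $(*)$. The first interval must be a start interval, say for $B$. The barriers force every right interval of round $i$ to follow a left interval of round at least $i$. They also force every left interval of round $i+1$ to follow a right interval of round at least $i$.

Fix $i\in[d]$ and consider the first right interval of round at least $i$. All earlier left intervals have round at most $i$. So this interval has round exactly $i$, and it sets the code of $y$ to some $\hat C_i$. At that moment, $x$ comes from a left interval of round $i$, with some code $\hat A_i$. The barrier of the right interval gives $i\notin A_i\cap C_i$.

The codes $\hat A_1,\dots,\hat A_d$ form a chain, have equal size and contain $\check B$. Hence all $A_i$ equal one set $A$ disjoint from $B$. Likewise, all $C_i$ equal one set $C$ disjoint from $B$. Finally, no $i$ lies in $A\cap C$. ∎

**Theorem 15.** *Let $\beta\ge1$. Suppose that $s$-Interval Ordering can be solved in $n^\beta b^{O(1)}$ time on pairwise intersecting intervals with $b$-bit integer endpoints. Then, for every fixed $k$, one can detect $3k$-cliques in $O(\nu^{\beta k+c})$ time, where $c$ does not depend on $k$. The reduction is combinatorial.*

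*Proof.* Apply Lemma 7 with weight 0 on edges and weight 1 on non-edges. A triple has value 0 exactly when the supports of its vectors are pairwise disjoint. Lemma 14, applied to the supports, gives an instance with $n=O(\nu^{k+1})$ and $b=O(\nu)$. ∎

Under the combinatorial $k$-Clique hypothesis, the exponent 3 is therefore optimal for combinatorial algorithms in the subadditive case. The same holds for the $O(n^3)$ bound of [13] on pairwise intersecting intervals.

## 6 Conclusion

Both polynomial classes of Pawlowski and Froese have combinatorial exponent 3 under the combinatorial $k$-Clique hypothesis. For $(\min,+)$ dynamic programs on the superadditive class, this exponent is unconditional. Among the superadditive functions of Corollary 12, convexity decides whether the problem reduces to a cut or encodes weighted cliques.

For convex functions we prove no lower bound, and it is open whether the cut network can be compressed to almost linear size. For $2^x$, one would like to remove the dependence on $\log W$ from Corollary 6. Finally, Theorem 11 uses rational tips to tune the item weights. We do not know whether a function such as $\lfloor x/2\rfloor$ is equally hard on integral intervals.
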